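# Large steps collapse the layers of deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Telgarsky proved that gradient descent with shrinking step sizes fits separable data with a depth-$L$ linear network and aligns its layers, and they asked about constant step sizes. This paper determines how large a constant step size $\eta$ can be for the logistic loss, margin $\gamma$, and depth $L\ge3$. (i) Risk convergence and alignment hold for $\eta\le c\gamma^{2-2/L}$. (ii) This is optimal up to the constant: beyond it, ten data points can drive the network to the zero predictor. (iii) For balanced initializations and $L\ge4$, such a collapse is the only possible failure until $\eta\approx\gamma^{2-4/L}$. (iv) This second threshold is optimal up to logarithms: beyond it, two data points can send the risk to infinity.

## 1 Introduction

On separable data, logistic regression tolerates every constant step size: the risk may oscillate, but it tends to $0$ (Wu et al., 2023). A deep linear network expresses the same predictors, and its sharpness vanishes along the aligned path to infinity. One might therefore hope that the shrinking step sizes of Ji and Telgarsky (2019) are an artifact of their proof.

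For depth $L\ge3$ and initial layers of norm at most $1$, this hope fails at two different scales.

- **Convergence.** The largest step size below which convergence and alignment are guaranteed is $\Theta(\gamma^{2-2/L})$. Below this scale the risk is monotone, so in the worst case, allowing oscillation gains only a constant factor. The lower bound holds at every balanced initialization of norm $1$ with input dimension at least $6$.
- **Divergence.** For $L\ge4$ and balanced initializations, the largest step size below which the risk cannot blow up is $\widetilde\Theta(\gamma^{2-4/L})$. Between the two scales, on any separable data set, the network either converges and aligns or collapses to zero.

Section 2 treats the first threshold and Section 3 the second. Section 4 lists what remains open. Complete proofs are in the appendices.

### 1.1 Related work

Ji and Telgarsky (2019) use step sizes of order $R^{-(2L-2)}$, where $R\to\infty$ bounds the layer norms. Lyu and Li (2020) allow constant step sizes for homogeneous networks once the risk is small. For the square loss, Nguegnang et al. (2021) give a sufficient constant step size that also features the exponent $2-2/L$. Theorem 1 borrows their joint induction on descent and balancedness, which builds on Arora et al. (2018) and Du et al. (2018). With the square loss, large steps fail because the minima become unstable. That argument is unavailable on separable data.

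Convergence for arbitrary step sizes is known for linear predictors (Wu et al., 2023, 2024) and for two-layer networks with leaky activations and a frozen outer layer (Cai et al., 2024). The cycles of Meng et al. (2024) require nonseparable data. The closest model is that of Kapoor and Ge (2026), whose recursion is (2) below with $L=3$. They analyze one data point, and two points in the zero-margin limit, and leave general separable data open.

The constructions use three known ideas. A slowly crossed instability appears only after a delay (Neishtadt, 1987; Baesens, 1991; see Itin, 2026, for optimizers). Large steps can track a period-two orbit (Song and Yun, 2023). Oscillation reduces sharpness (Damian et al., 2023). Theorem 3 adapts the perceptron argument of Novikoff (1962).

### 1.2 Notation, setting, and assumptions

The data are $z_i=y_ix_i\in\mathbb R^d$ with $\|z_i\|\le1$, and $\langle\bar u,z_i\rangle\ge\gamma>0$ for some unit vector $\bar u$. The network $W=(W_L,\dots,W_1)$ has predictor $w=(W_L\cdots W_1)^\top$ and risk $\mathcal R=\frac1n\sum_i\ell(\langle w,z_i\rangle)$, where $\ell(x)=\ln(1+e^{-x})$. A superscript $+$ denotes the next iterate, so $W^+=W-\eta\nabla\mathcal R(W)$. The symbols $c,C,\lesssim,\asymp$ involve positive constants depending only on $L$.

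With $\sigma(x)=1/(1+e^{-x})$ and $q_i=\sigma(-\langle w,z_i\rangle)$, let
$$g=\tfrac1n\sum_iq_iz_i,\qquad G=\tfrac1n\sum_iq_i,\qquad p=\langle w,g\rangle .$$
Then $g$ is the negative gradient in $w$, and $p+\mathcal R$ is the average binary entropy of the $q_i$. Hence
$$\gamma G\le\langle\bar u,g\rangle\le\|g\|\le G\le\mathcal R,\qquad 0\le p+\mathcal R\le\min\{\ln2,\ G\ln(e/G)\}.\tag{1}$$

The following is the initialization condition of Ji and Telgarsky. It holds whenever $\mathcal R(W(0))<\ln2$.

**Assumption 1.** $\nabla\mathcal R(W(0))\ne0$ and $\mathcal R(W(0))\le\ln2$.

Gradient descent *succeeds* if $\mathcal R\to0$, every $\|W_k\|_F\to\infty$, and $\|w\|/\prod_k\|W_k\|_F\to1$. The last limit is alignment: matrices of unit Frobenius norm have a product of norm $1$ only if they have rank one and adjacent singular vectors agree up to sign. Gradient descent *collapses* if $W$ converges to a point with $w=0$, and it *explodes* if $\mathcal R\to\infty$.

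An initialization is *unit balanced* if $W_{k+1}^\top W_{k+1}=W_kW_k^\top$ for all $k<L$ and $\|W_L\|=1$. Then $W_k(0)=n_kn_{k-1}^\top$ for unit vectors $n_k$ with $n_L=1$. The iterates have the form $W_1=n_1v^\top$ and $W_k=a\,n_kn_{k-1}^\top$ for $k\ge2$, starting from $a=\|v\|=1$. With $A=a^{L-1}$,
$$w=Av,\qquad v^+=v+\eta Ag,\qquad a^+=a+\eta a^{L-2}\langle v,g\rangle=a+\eta p/a.\tag{2}$$
In one step, $\|v\|^2-a^2$ changes by $\|v^+-v\|^2-(a^+-a)^2$.

## 2 Results for the convergence threshold

### 2.1 Risk convergence

**Theorem 1.** *Let $L\ge2$ and $M\ge1$. Suppose Assumption 1 holds and $\|W_k(0)\|_2\le M$ for all $k$, and write $\mathcal R_0=\mathcal R(W(0))$. If $\eta\le1/2$ and*
$$\eta\left(M^{2L-2}\mathcal R_0+\gamma^{-(2-2/L)}\mathcal R_0^{1/L}\right)\le c,$$
*then gradient descent succeeds, and every step satisfies*
$$\mathcal R^+\le\mathcal R-\tfrac\eta2\|\nabla\mathcal R(W)\|^2.\tag{3}$$

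The layers can only grow by decreasing the risk, which bounds the sharpness along the entire path.

### 2.2 Collapse to the zero predictor

**Theorem 2.** *Let $L\ge3$, and fix any unit balanced initialization with $d\ge6$. For every $\eta\le\eta_0(L)$, there are ten points with margin at least $c\,\eta^{L/(2L-2)}$ for which Assumption 1 holds and gradient descent collapses. The collapse persists under sufficiently small perturbations of the data and of $\eta$.*

**Corollary 1.** *Let $\eta^*(\gamma)$ be the supremum of those $\bar\eta$ such that every $\eta\le\bar\eta$ succeeds on all data with margin at least $\gamma$, from all initializations satisfying Assumption 1 and $\max_k\|W_k(0)\|_2\le1$. For $L\ge3$ and small $\gamma$,*
$$\eta^*(\gamma)\asymp\gamma^{2-2/L}.$$

Oscillation alone does not give Theorem 2, since a network that has merely shrunk can recover. The construction makes the *average* margin negative, in four stages.

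1. The layers grow while two unstable coordinates remain exponentially small.
2. The first of these starts to oscillate. This saturates the loss on four points and releases a stiff constraint. The first layer moves, and one of its coordinates is dragged to the wrong sign.
3. The oscillation shrinks the upper layers, which restores the constraint. The wrong sign survives, and the average margin is now negative.
4. The second coordinate starts to oscillate, and shrinks the upper layers before the first layer can recover.

Two lemmas supply the timing and the amplitude of the oscillations.

For the timing, split $v=(v^\circ,x)$, where $x$ consists of one or two *fast* coordinates. Suppose the $j$th fast coordinate of every data point lies in $\{0,\pm f_j\}$, and the data set is invariant under changing the sign of this coordinate. With $\omega=(a,v^\circ)$, recursion (2) becomes
$$\omega^+=\Phi(\omega,x),\qquad x_j^+=\left(1-f_j^2c_j(\omega,x)\right)x_j$$
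for smooth $\Phi$ and $c_j$. The *reference orbit* $\bar\omega_t$ starts from $a=1$, a unit vector $v_0^\circ$, and $x=0$. Neither this orbit nor $c_{j,t}:=c_j(\bar\omega_t,0)\ge0$ depends on the $f_j$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Consider such instances indexed by $h\to0$, with $\eta\le1$, fixed numbers $\bar f_j\in(0,1/4]$, and times $T_0<T$. Suppose that:*

*(a) $T$ and $\max_{t\le T}\|\bar\omega_t\|$ are at most $h^{-O(1)}$, and $\sum_{t<T}\|\partial_\omega\Phi(\bar\omega_t,0)-I\|=o(1/h)$.*

*(b) For each $j$, the numbers $\bar f_j^2c_{j,t}$ with $t<T$ are at least $4$ when $t\ge T_0$, and those that are at most $2$ sum to at most $(T-T_0)/C_0$.*

*Then for small $h$ there are $f_j\in[\bar f_j,2\bar f_j]$ and $\pi_j\ge1$ such that, for all $X_j\in[0,e^{-1/h}]$, the orbit started from $a=1$, $x_j=X_j/\pi_j$, $v^\circ=\sqrt{1-\|x\|^2}\,v_0^\circ$ satisfies*
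$$\|\omega_T-\bar\omega_T\|\le e^{-1/(2h)},\qquad X_j/2\le|x_j(T)|\le2X_j.$$

**Lemma 2.** *There is an absolute constant $\Lambda_0\ge100$ with the following property. Fix $\Lambda_1\ge\Lambda_0$, and let*
$$y_{t+1}=(1+O(\theta))\left(y_t-\Lambda^{(t)}\psi_t(y_t)\right),\qquad\psi_t(y)=\tfrac14\sum_{\pm,\pm}\tanh\frac{y\pm m_t\pm k_t}2 .$$
*Suppose $0<|y_0|\le1$, $\Lambda^{(t)}\in[\Lambda_0,\Lambda_1]$, $|m_t|+|k_t|\le0.1$, and $\Lambda^{(t)},m_t,k_t$ change by $O(\theta)$ per step. Then for small $\theta$:*

- *While $|y_t|\le1$, we have $|y_{t+1}/y_t|\in[\Lambda^{(t)}/3,\,2\Lambda^{(t)}/3]$.*
- *From $O(1)$ steps after $|y_t|$ first exceeds $1$, we have $\big||y_t|-\Lambda^{(t)}/2\big|\le2$.*

## 3 Results for the divergence threshold

Beyond the first threshold the risk need not be monotone. Even so, a polynomially larger range of step sizes admits only two outcomes.

**Theorem 3.** *Let $L\ge4$, $\gamma\le\gamma_0(L)$, and $\eta\le c\,\gamma^{2-4/L}/\ln(1/\gamma)$. On any data with margin at least $\gamma$, gradient descent from any unit balanced initialization either succeeds or collapses.*

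A perceptron argument keeps $a\lesssim\gamma^{-2/L}$ until the risk is tiny. In that range no step can change $a$ by a large factor.

**Theorem 4.** *Let $L\ge3$, $\gamma\le\gamma_0(L)$, and $\eta=\gamma^{2-4/L}\ln(1/\gamma)$. For any unit balanced initialization with $d\ge2$, there are two points with margin $\gamma$ for which Assumption 1 holds and gradient descent explodes. If the hidden layers have width one, it explodes from every initialization in a neighborhood, balanced or not.*

These two points can be fitted with layers of norm about $\gamma^{-1/L}$, which is too small to trigger the explosion. The proof instead follows an *unstable* period-two oscillation. It keeps one point near the decision boundary at every step, so the layers continue to grow until $a\approx\gamma^{-2/L}$.

## 4 Summary and future directions

The convergence and alignment theorem of Ji and Telgarsky extends to constant step sizes of order $\gamma^{2-2/L}$, and no further when $L\ge3$. For balanced networks with $L\ge4$, explosion begins at $\gamma^{2-4/L}$, up to logarithms.

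**Generic initializations.** Theorem 2 uses exact balancedness, whereas Theorem 4 does not. For a guarantee at almost every initialization, these results place the best exponent between $2-4/L$ and $2-2/L$. Both examples need exponentially small asymmetries, so they do not rule out better high-probability guarantees.

**Small depths.** The lower bounds do not cover $L=2$, and Theorem 3 does not cover $L=3$.

## A Omitted proofs from Section 2

### Proof of Theorem 1

Suppose (3) has held at all steps so far. Then $\sum\eta^2\|\nabla\mathcal R\|^2\le2\eta\mathcal R_0\le1$. Write $\nabla_k=\partial\mathcal R/\partial W_k$. Since $W_{k+1}^\top\nabla_{k+1}=\nabla_kW_k^\top$, one step changes $W_kW_k^\top-W_{k+1}^\top W_{k+1}$ by $\eta^2(\nabla_k\nabla_k^\top-\nabla_{k+1}^\top\nabla_{k+1})$. The spectral norm of this matrix therefore stays below $2M^2$.

Put $s=\|W_L\|^2$, $\bar s=s+2LM^2$, $\Pi_k=(W_L\cdots W_k)^\top$, and $\Pi_{L+1}=1$. Then $\|W_k\|_2^2\le\bar s$. Moreover,
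$$\|\Pi_k\|^2\ge\|W_{k+1}\Pi_{k+1}\|^2-2M^2\|\Pi_{k+1}\|^2,\qquad\|\Pi_{k+1}\|^2\le\|\Pi_{k+2}\|\,\|W_{k+1}\Pi_{k+1}\|.$$
So the ratio $\|\Pi_k\|^2/\|\Pi_{k+1}\|^2$ drops by at most $2M^2$ when $k$ decreases by one, and
$$\|\Pi_k\|^2\ge(s-2LM^2)^{L-k+1}\qquad\text{if }s>2LM^2.\tag{4}$$

Let $\tilde s_t=s_0+2\eta\sum_{r<t}p_r$, which lies in $[s_t-1,s_t]$, and let $N=\max\{\tilde s,8LM^2\}$. Since $2\eta|p|\le1$, the quantity $N$ can increase only when $p>0$ and $s\ge7LM^2$. In that case (1) gives $p,\mathcal R\le G\ln(e/G)\le3G^{2/3}$, so $p\le27G^2/\mathcal R^2$. Using (4), (3), and $\|\nabla_1\|_F\ge\gamma G\|\Pi_2\|$,
$$(N^+)^L-N^L\lesssim\eta s^{L-1}p\lesssim\frac{\eta\|\Pi_2\|^2G^2}{\mathcal R^2}\lesssim\frac1{\gamma^2}\left(\frac1{\mathcal R^+}-\frac1{\mathcal R}\right).$$
Summing gives
$$\bar s^L\lesssim M^{2L}+1/(\gamma^2\mathcal R).\tag{5}$$
By the hypothesis on $\eta$, it follows that $\eta\bar s^{L-1}G\le Cc$ at the current iterate.

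In the next step each layer moves by at most $\eta G\bar s^{(L-1)/2}$. For small $c$, each $\langle w,z_i\rangle$ therefore changes by at most $1$ along the segment from $W$ to $W^+$. Since $\ell''\le|\ell'|$ and $|\ell'(x-1)|\le e|\ell'(x)|$, the Hessian on this segment has norm at most $CG\bar s^{L-1}\le1/\eta$. This proves (3) for the next step, and hence for all steps.

Suppose $\mathcal R$ had a positive limit. By (5) the layers would be bounded, so $G$ would be bounded below. Also $\mathcal R\le\mathcal R(W(1))<\ln2$ would keep $\|w\|$, and hence $\|\Pi_2\|$, bounded below. Then (3) would send the risk to $-\infty$.

Thus $\mathcal R\to0$, and so $s\to\infty$. Taking traces shows that each $\|W_k\|_F^2-s$ is bounded, and (4) with $k=1$ gives alignment. ∎

### Proof of Lemma 1

Let $U$ be uniform on $[1,4]$. For $\lambda\ge0$ and $0<\delta<1/2$, and an absolute constant $C\ge1$,
$$\mathbb E\max\{0,-\ln|1-U\lambda|\}\le C\lambda\,\mathbf 1[\lambda\le2],\qquad\Pr\left(|1-U\lambda|<\delta\right)\le C\delta .$$
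Take $C_0=3C$. By Markov's inequality, a union bound, and (b), some $f_j^2=U\bar f_j^2$ has two properties. Every multiplier $|1-f_j^2c_{j,t}|$ with $t<T$ is at least $1/(3CT)$, and the multipliers below $1$ have product at least $e^{-(T-T_0)}$. The multipliers with $t\ge T_0$ are at least $3$. Hence every tail product $\prod_{r=t}^{T-1}|1-f_j^2c_{j,r}|$ is at least $1$. Let $\pi_j$ be the full product.

Within distance $1$ of the reference orbit, the first two derivatives of $\Phi$ and $c_j$ are at most $h^{-O(1)}$. Suppose that $d_r:=\|\omega_r-\bar\omega_r\|\le e^{-1/(2h)}$ and $|x_j(r)|\le2X_j$ for $r\le t$. Then each multiplier so far agrees with its reference value up to relative error $1/(2T)$. So $|x_j(t+1)|$ is within a factor $2$ of $X_j$ divided by the remaining tail product. Furthermore,
$$d_{t+1}\le\left(\|\partial_\omega\Phi(\bar\omega_t,0)\|+1/T\right)d_t+h^{-O(1)}e^{-1/h}.$$
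By (a), $d_{t+1}\le e^{-(1-o(1))/h}$, which closes the induction. ∎

### Proof of Lemma 2

Drop the time index, and let $Y=|y|$ and $F(Y)=\Lambda\psi(Y)-Y$. The function $\psi$ is odd, and $\psi'(Y)$ is within a factor $e^{0.1}$ of $\frac12\operatorname{sech}^2(Y/2)$. By integration, $\psi(Y)$ and $1-\psi(Y)$ are within the same factor of $\tanh(Y/2)$ and $2/(1+e^Y)$. For $Y\le1$ this gives $\psi(Y)/Y\in[0.41,0.56]$, proving the first claim.

Let $J=[\ln2\Lambda,\ \Lambda-\ln2\Lambda-\frac12]$. For large $\Lambda$ and $1\le Y\le\max J$,
$$\ln2\Lambda+0.4\le F(Y)\le\Lambda-\ln2\Lambda-0.7 .$$
For the lower bound, use $\psi\ge0.41$ when $Y\le\Lambda/3$, and $\Lambda(1-\psi)\le0.1$ otherwise. For the upper bound, use $\Lambda-F(Y)\ge Y+1.8\Lambda/(1+e^Y)$, whose minimum over $Y\ge0$ is $\ln(1.8\Lambda)+1-o(1)$ as $\Lambda\to\infty$. Thus one step after first exceeding $1$, $Y$ enters $J$, and it then stays at distance at least $0.1$ from the endpoints.

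On $J$ we have $0<\Lambda\psi'\le1.11$, so $|F'|\le\varrho$ for some $\varrho=\varrho(\Lambda_1)<1$. Therefore
$$|Y_{t+2}-Y_{t+1}|\le\varrho|Y_{t+1}-Y_t|+O(\theta),$$
and after $O(1)$ steps $|Y_{t+1}-Y_t|\le1$. Finally, $Y_t+Y_{t+1}=\Lambda\psi(Y_t)+O(\theta)\in[\Lambda-2,\Lambda+1]$. ∎

### Proof of Theorem 2

**The data.** The parameters are chosen in the following order, and depend only on $L$. Take $\Gamma$ large, and set $K=\Gamma^3$ and $\epsilon=K^{-3}$. Then take $\hat\Gamma$ large, and set $\kappa=160\hat\Gamma$. Then take $\delta\le\epsilon^2$ small.

Define $h$ and $\theta$ by $\eta=\kappa h^{2-2/L}$ and $\theta=\kappa h^2$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with the parameters fixed. The constants in $c,C,\lesssim,\asymp$ do not depend on the parameters.

The ten points are $h\mu\pm\xi_j$ for $1\le j\le5$, where $\mu=\epsilon e_1+\epsilon Ke_2+\epsilon^2e_3+\delta e_4$ and
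$$\xi_{1,2}=f_1e_5\pm hKe_2,\qquad\xi_3=h(e_1+e_2),\qquad\xi_4=200\epsilon he_3,\qquad\xi_5=f_2e_6 .$$
The vector $e_4$ has margin $\delta h=\delta(\eta/\kappa)^{L/(2L-2)}$, as required. Coordinates $5$ and $6$ are fast, with $\bar f_1^2=5\Gamma/\kappa$ and $\bar f_2=1/4$. Take $v_0^\circ=e_4$. For $f_j\in[\bar f_j,2\bar f_j]$,
$$\Gamma_1:=\kappa f_1^2/5\in[\Gamma,4\Gamma],\qquad\Gamma_2:=\kappa f_2^2/10\in[\hat\Gamma,4\hat\Gamma].$$

Rescale by $b=h^{1/L}a$, $u=h^{1/L}v^\circ$, and $P=b^{L-1}$. Put $m=P\langle\mu,u\rangle$, $k=KPu_2$, $y_1=f_1w_5$, and $y_2=f_2w_6$. The numbers $m_j=\langle w,\xi_j\rangle$ are
$$y_1+k,\qquad y_1-k,\qquad P(u_1+u_2),\qquad200\epsilon Pu_3,\qquad y_2 .$$
With $\phi(x)=\frac12\left(\tanh\frac{x+m}2+\tanh\frac{x-m}2\right)$, summing over the pairs gives
$$g=Gh\mu-\tfrac1{10}\sum_j\phi(m_j)\xi_j,\qquad p=Gm-\tfrac1{10}\sum_jm_j\phi(m_j)\le Gm.\tag{6}$$
Also $|G-\frac12|\le|m|/4$, and $G\ge\frac12$ when $m\le0$. Let $F=g^\circ/h$, so that $\|F\|\lesssim K$. Recursion (2) becomes
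$$b^+=b+\theta p/b,\qquad u^+=u+\theta PF,\qquad y_j^+=\frac{P^+}P\left(y_j-\Gamma_jP^2\psi(y_j)\right).\tag{7}$$
Here $\psi$ is as in Lemma 2, with $k$ replaced by $0$ when $j=2$.

**Stage 1: growth.** The reference orbit is gradient descent on the data with the fast coordinates deleted, and these points have norm at most $2Kh$. Divide them by $2Kh$, multiply the weights by $(2Kh)^{1/L}$, and multiply $\eta$ by $(2Kh)^{2/L}$. This preserves the dynamics and inequality (3). The margin becomes a constant and the step size is $o(1)$, so Theorem 1 applies.

Consequently the reference orbit satisfies (3), $|a|\to\infty$, $|a^2-\|v\|^2|\le2\eta$, and $|a^+-a|\le\sqrt{2\eta}$. Since $v_4$ starts at $1$ and increases while $a>0$, we always have $a\ge1/2$. Let $T$ be the first time that $b\ge1$. At that time $b$ and $\|u\|$ are $1+o(1)$.

The identity $\ell(x)=\ln2-x/2+\ln\cosh(x/2)$, convexity, and $\mathcal R\le\ln2$ give $\sum_j\ln\cosh(m_j/2)\le5m/2$. Up to time $T$, $|m|\lesssim\epsilon K$ is small. Hence $Q:=\sum_jm_j^2$ satisfies
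$$Q\le25m\le25\left(2\epsilon\sqrt Q+2\delta\right),$$
so $\sqrt Q\le51\epsilon$. In particular, at time $T$,
$$|u_1|,|u_2|\lesssim\epsilon,\qquad|u_3|\le0.3,\qquad u_4\ge1/2.\tag{8}$$

Now check the hypotheses of Lemma 1. Each step increases $v_4$ by at least $c\eta\delta h$, so $T=O(h^{-3+1/L})$. Also $\|\partial_\omega\Phi-I\|=O(\eta ha^{L-2}+\eta h^2a^{2L-2})=O(h^2)$. This gives (a).

For (b), the numbers $\bar f_j^2c_{j,t}$ are $\asymp\Gamma P^2$ and $\asymp\hat\Gamma P^2$ for $j=1,2$. Let $T_0$ be the first time that $u_4\ge1/4$. From then on $b\ge1/5$, so both numbers exceed $4$. By (8), $T-T_0\gtrsim1/(\theta\delta)$.

If one of the numbers is at most $2$, then $P\lesssim\Gamma^{-1/2}$, and so $F_3=G\epsilon^2-20\epsilon\phi(m_4)\ge\epsilon^2/4$. By (3), such a step lowers the risk by at least $\theta P^2\epsilon^4/32$. The sum in (b) is thus $\lesssim\hat\Gamma/(\theta\epsilon^4)$, and (b) holds once $\delta$ is small.

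Let $\tau_*=c_1\Gamma^{-1/(L-1)}$, where the small constant $c_1=c_1(L)$ is specified below and does not depend on $\Gamma$. Apply Lemma 1 with
$$X_1=e^{-1/h},\qquad X_2=\exp(-\tau_*\ln\hat\Gamma/\theta).$$
The resulting initial $v$ is a unit vector, and its risk is $\ell(\delta h)+O(e^{-1/h})<\ln2$. Rotating the data makes it the prescribed initialization. From now on we follow this orbit, which also satisfies (8), and measure time by $\tau=\theta(t-T)$.

**Bounds used in the remaining stages.** While $0<b\le2$ and $\|u\|\le2$, equation (7) gives $|y_j^+/P^+|\le\max\{|y_j/P|,\Gamma_jP\}$. Hence $y_j=O(P)$ and $p=O(P)$. Since $L\ge3$, it follows that $b^+/b=1+O(\theta)$. So $b$ stays positive, and $P,m,k$ change by $O(\theta)$ per step.

The first two coordinates obey
$$\begin{aligned}u_1^+&=u_1+\theta\left[\epsilon GP-rP^2(u_1+u_2)\right],\\ u_2^+&=u_2+\theta\left[\epsilon KGP-rP^2(u_1+u_2)-\chi K^2P^2u_2\right],\end{aligned}\tag{9}$$
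where
$$r=\frac{\phi(m_3)}{10m_3},\qquad\chi=\frac{\phi(y_1+k)-\phi(y_1-k)}{10k}.$$
Both coefficients lie in $(0,\frac1{10}]$, and are defined by continuity when a denominator vanishes. The homogeneous part of (9) is nonexpansive, as is that of the equation for $u_3$.

By induction, for $\tau\le1$ we therefore have $|u_1|,|u_2|\lesssim\epsilon K$ and $\|u\|\le3/2$, and also $b\le3/2$ because $p\le Gm\lesssim\epsilon K$. In particular $|m|,|k|,|m_3|\lesssim1/K$. Thus $G\asymp1$, $r\asymp1$, and $\chi\asymp e^{-|y_1|}$.

Let $C_1\epsilon$ bound $|u_1|$ and $|u_2|$ at time $T$, and rewrite (9) as
$$u_1^+-C_1\epsilon=(1-\theta rP^2)(u_1-C_1\epsilon)+\theta\epsilon GP-\theta rP^2(u_2+C_1\epsilon),\tag{10}$$
$$u_2^+=\left(1-\theta P^2(r+\chi K^2)\right)u_2+\theta P\zeta,\qquad\zeta:=\epsilon KG-rPu_1.\tag{11}$$
As long as $u_2\ge-C_1\epsilon$, equation (10) gives $u_1\le C\epsilon$. This gives $\zeta\asymp\epsilon K$, and then (11) preserves $u_2\ge-C_1\epsilon$. So all three statements hold for $\tau\le1$.

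**Stage 2: release.** Let $t_2$ be the first time after $T$ that $|y_2|>h$, and consider times up to $t_2$ with $\tau\le3\tau_*$. Lemma 2 applies to $y_1$ as long as $\Gamma_1P^2\ge\Lambda_0$. After $O(1/h)$ steps, which take time $\tau=o(1)$, it gives $|y_1|\asymp\Gamma P^2$. Then $-p\asymp\Gamma P^2$ by (6). Each step therefore increases $b^{4-2L}$ by $\asymp\theta\Gamma$, and
$$P^2\asymp(1+\Gamma\tau)^{-(L-1)/(L-2)}.\tag{12}$$
Choose $c_1$ so small that (12) implies $\Gamma_1P^2\ge2\Lambda_0$ for $\tau\le3\tau_*$ and all large $\Gamma$. Then Lemma 2 remains applicable, and (12) holds throughout.

By Lemma 2 and (12), when $\hat\Gamma$ is large, each step increases $\ln|y_2|$ by between $0.9\ln\hat\Gamma$ and $1.1\ln\hat\Gamma$. The choice of $X_2$ therefore places $t_2$ at a time $\tau\in[\tau_*/2,2\tau_*]$.

For $o(1)\le\tau\le1/\Gamma$ we have $P\asymp1$ and $\chi\lesssim e^{-c\Gamma}$, so $\chi K^2\le1$. By (11), $u_2\gtrsim\epsilon K/\Gamma$ for $\tau\in[1/(2\Gamma),1/\Gamma]$. This interval ends before $\tau_*/4$. In (10), products of the factors $1-\theta rP^2$ over $\tau\le1$ are $\asymp1$, and the last term is never positive. Hence
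$$u_1(t_2)\le C\epsilon-c\epsilon K/\Gamma^2=\epsilon(C-c\Gamma).$$

**Stage 3: restoration.** From $\tau=\tau_*/4$ until $t_2$, equation (12) gives $P^2\asymp1/\Gamma$. So $|y_1|\lesssim1$ and $\chi\asymp1$. In this period (11) contracts at rate $\gtrsim K^2/\Gamma=\Gamma^5$, for a duration $\gtrsim\Gamma^{-1/2}$. Consequently
$$u_2(t_2)\le C\epsilon Ke^{-c\Gamma^4}+C\epsilon\sqrt\Gamma/K .$$
Combining the two bounds, for large $\Gamma$,
$$\langle\mu,u(t_2)\rangle\le\epsilon^2\left(C-c\Gamma+C\sqrt\Gamma\right)\le-2\epsilon^2 .$$

**Stage 4: collapse.** We show that $\|u-u(t_2)\|\le\epsilon^2$ for all $t\ge t_2$. While this holds, $\langle\mu,u\rangle\le-\epsilon^2$. By (6), $-p\ge\epsilon^2P/2$, so $b$ decreases. Each step satisfies
$$\|u^+-u\|\lesssim K\theta P,\qquad b^2-(b^+)^2\ge-\theta p.\tag{13}$$

Let $\beta=\epsilon^3$. For large $\hat\Gamma$, Lemma 2 applies to $y_2$ while $b\ge\beta$. After $O(\ln(1/h))$ steps, during which $u$ moves by $o(1)$, it gives $-p\gtrsim\hat\Gamma\beta^{L-1}P$. Summing (13) separately over $b\ge\beta$ and $b<\beta$, the total movement of $u$ is at most
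$$o(1)+\frac{CK}{\hat\Gamma\beta^{L-1}}+\frac{CK\beta^2}{\epsilon^2}.$$
This is less than $\epsilon^2$ when $\Gamma$ and then $\hat\Gamma$ are large, which closes the induction. Now (13) gives $\sum_tP<\infty$. Thus $a\to0$ and $v$ converges to some $v_\infty$.

**Persistence.** At the limit, $\eta\langle v_\infty,g\rangle\in(-1,0)$. So for nearby data and step sizes, and for $(a,v)$ near $(0,v_\infty)$ with $a>0$, recursion (2) gives $0<a^+<a$. It also gives $\|v^+-v\|\le\eta A\le C'(a-a^+)$ for a constant $C'$ depending on the instance. Every orbit that comes close enough to $(0,v_\infty)$ therefore remains nearby and collapses. Perturbed orbits come that close by continuity. ∎

### Proof of Corollary 1

Theorem 1 with $M=1$ gives the lower bound. For the upper bound, apply Theorem 2 with the $\eta$ for which $c\,\eta^{L/(2L-2)}=\gamma$. ∎

## B Omitted proofs from Section 3

### Proof of Theorem 3

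Put $B=\gamma^{-2/L}$ and $\nu=c/\ln(1/\gamma)$, so that $\eta\le\nu B^{2-L}$. Implied constants do not depend on $c$, and $\gamma\le\nu$ for small $\gamma$. We prove by induction that, as long as $G\ge\gamma^{4L}$ at all earlier times,
$$0<a\le2B,\qquad\|v\|\lesssim\nu B/\gamma,\qquad|a^+/a-1|\le1/2 .$$

**Norms.** The induction hypothesis gives $0<a\le3B$ at the current time. Let $Z$ be the sum of $\eta AG$ over earlier steps. Since $\eta A\lesssim\nu B$, equations (1) and (2) give
$$\gamma Z-1\le\|v\|,\qquad\|v\|^2\le a^2+C\nu BZ .$$
Hence $Z\lesssim\nu B/\gamma^2=\nu B^{L+1}$ and $\|v\|\lesssim\nu B/\gamma$. By (1), $p\le CG\ln(1/\gamma)$ at each earlier step, so that step increased $a^{L+1}$ by at most $C\eta AG\ln(1/\gamma)$. Thus $a^{L+1}\le1+CcB^{L+1}$, and $a\le2B$ for small $c$.

**Relative change.** Let $\rho=\frac1n\sum_i\max\{0,-\langle v,z_i\rangle\}$. Since $\mathcal R\ge A\rho$, equations (1) and (2) give
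$$a^+/a-1=\eta a^{L-3}\langle v,g\rangle,\qquad-\rho\le\langle v,g\rangle\le1/A-\rho .$$
Bounding a minimum by a weighted geometric mean, and using $L\ge4$,
$$\eta\min\{a^{L-3}\|v\|,\,a^{-2}\}\le\eta\|v\|^{2/(L-1)}\lesssim\nu B^{2-L+(L+2)/(L-1)}\le\nu.\tag{14}$$
So $a^+/a-1\le C\nu$. For the other direction it suffices to show that $Q:=\eta a^{L-3}\rho\lesssim\nu$. Note that $\rho^+\le\rho+\eta A$, and consider two cases.

- Suppose $\rho\le4B$ or $A\rho\le2$, as is true initially. Then $Q\lesssim\nu$, directly or by (14). It follows that $Q^+\lesssim Q+\eta^2a^{2L-4}\lesssim\nu$.
- Otherwise $\langle v,g\rangle\le-\rho/2$ and $\rho\ge2a$. Then $a^+\le a(1-Q/2)$ and $\rho^+\le\rho(1+Q/4)$. Since $L\ge4$, this gives $Q^+\le Q$.

This completes the induction.

**The two outcomes.** If $G\ge\gamma^{4L}$ forever, the bound on $Z$ gives $\sum_tA<\infty$. Then $a\to0$ and $v$ converges, which is collapse.

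Otherwise, consider the first time that $G<\gamma^{4L}$. All layers then have norm at most $M=\gamma^{-3/2}$, and $\|w\|\lesssim\gamma^{-3}$. Since $\ell(x)\le2(1+|x|)\sigma(-x)$, we have $\mathcal R\lesssim\gamma^{4L-3}$. Theorem 1 applies from this iterate, and gradient descent succeeds. ∎

### Proof of Theorem 4

Let $\lambda=\ln(1/\gamma)$ and $B=\gamma^{-2/L}$. Asymptotic notation refers to $\gamma\to0$. The two points are $(\gamma,\pm f)$, where the second coordinate is fast and $\bar f=1/4$. Put
$$x=\gamma v_1,\qquad y=f|v_2|,\qquad m=Ax,\qquad Y=Ay,\qquad S=\eta A^2,$$
$$\Delta=\frac{\sigma(Y-m)-\sigma(-Y-m)}2=\frac{\sinh Y}{2(\cosh Y+\cosh m)} .$$
Then $G=\Delta+\sigma(-Y-m)$, and while $a>0$,
$$x^+=x+\eta A\gamma^2G,\qquad y^+=|y-\eta Af^2\Delta|,\qquad p=mG-Y\Delta.\tag{15}$$

**Step 1: the reference orbit.** Start from $v=e_1$. Then $v_1=a$ and $m=\gamma a^L$, and
$$S=\lambda\gamma^{-2/L}m^{2-2/L},\qquad c_{1,t}=S\sigma'(m),\qquad m^+-m\asymp\gamma^2S\sigma(-m).$$
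As a function of $m$, $S\sigma'(m)$ is log-concave, and its value at $m=1$ tends to infinity. Let $T_0$ and $T$ be the first times with $m\ge1$ at which it is at most $400$ and $200$, respectively. Then $m_T\asymp\lambda$, $S_T\asymp e^{m_T}$, $S_T=o(1/\gamma)$, and $T-T_0\asymp\gamma^{-2}$.

Before $T$, the inequality $c_{1,t}\le32$ holds only while $m=o(1)$. These terms sum to $o(\gamma^{-2})$, so condition (b) of Lemma 1 holds. Condition (a) holds with $h=\gamma$: both $T$ and $a_T$ are polynomial in $1/\gamma$, and $\|\partial_\omega\Phi-I\|\lesssim(1+m)(a^+-a)/a$ sums to $O(\lambda^2)$.

Lemma 1 now gives $f\in[1/4,1/2]$ and a continuous family of unit initial vectors, indexed by $X\in[0,e^{-1/\gamma}]$. All of them have risk below $\ln2$. It suffices to show that one of them explodes, since the data can be rotated.

**Step 2: quiet orbits.** Call an orbit *quiet* on $[T,t]$ if $Y\le m-1$ throughout this interval. On a quiet orbit $G\le p\le\ln2$. So $a$, $x$, and $m$ increase, and $a^+/a=1+o(1)$. Also $S\le S_T(m/m_T)^2$, and $m^+-m=o(\gamma)$ while $m\lesssim\lambda$. Finally, $x^+-x\le\gamma^2a^L(a^+-a)$, so
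$$x-x_T\le\gamma^2a^{L+1},\qquad\text{where }x_T\asymp\gamma^{1-1/L}\lambda^{1/L}.\tag{16}$$

Using the value of $x_T$ on the reference orbit, set
$$\vartheta=2\gamma^2/f^2,\qquad N=T+\left\lceil\vartheta^{-1}\ln(\lambda^{5/4}B/x_T)\right\rceil,$$
so that $N-T\asymp\lambda\gamma^{-2}$. Consider an orbit that is quiet on $[T,N]$. Its steps satisfy $\eta Af^2\Delta\le y+y^+\le x+x^+$ and $G-\Delta\le e^{-m}$. Therefore
$$x^+-x\le\tfrac\vartheta2(x+x^+)+\gamma^2xSe^{-m}/m .$$
Up to the first time that $m\ge m_T+2\lambda$, we have $x/x_T\le m/m_T\lesssim1$. From then on $Se^{-m}\lesssim\gamma^2$. Hence $x\lesssim x_Te^{\vartheta(N-T)}\lesssim\lambda^{5/4}B$ on $[T,N]$. Together with (16), this gives
$$\frac x{\eta A}\le\frac{m_T}{S_T}+\frac{(x/B)^{2/(L+1)}}\lambda=o(1).\tag{17}$$
Suppose the orbit *touches* at some time in $[T,N]$, meaning that $Y=m-1$. Then $\Delta\in[0.1,0.135]$, so by (15) and (17),
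$$y^+\in[0.09,0.14]\,\eta Af^2,\qquad x^+=o(\eta A).\tag{18}$$
The next iterate then has $Y>m$. An orbit that is quiet on $[T,N]$ can thus touch only at time $N$.

**Step 3: an orbit that touches.** The quantity $\max_{T\le t\le N}(Y_t-m_t+1)$ is continuous in $X$, and it is negative at $X=0$.

It is positive at $X=e^{-1/\gamma}$. Otherwise that orbit would be quiet, and $S\sigma'(m)\ge190$ would hold for the first $\lceil2/\gamma\rceil$ steps after $T$. For $Y\le m$ we have $\Delta\ge\sigma'(m)Y/2$, so $Y$ would at least quadruple in each of these steps. It would then exceed $m$, a contradiction.

By the intermediate value theorem, some orbit is quiet on $[T,N]$ and touches at $N$. Fix this orbit.

**Step 4: its layers become large.** Let $H=Sf^2\Delta/Y$, so that $y^+=|1-H|y$. We claim that $H>2$ on $[T,N]$. As a function of $(A,x,y)$, $H$ is decreasing in $x$, and
$$\frac1A\frac{\partial\ln H}{\partial y}=\coth Y-\frac1Y-\frac{\sinh Y}{\cosh Y+\cosh m}\ge\left(c-2e^{Y-m}\right)\tanh Y,$$
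$$\frac{\partial\ln H}{\partial\ln A}=1+Y\coth Y-\frac{Y\sinh Y+m\sinh m}{\cosh Y+\cosh m}\le3-\frac{m-Y}2 .$$
So when $m-Y$ is large, $H$ is increasing in $y$ and decreasing in $A$.

Suppose $H\le2$ at some time. By (17), $\Delta=o(1)$, so $m-Y$ is large. Since $y^+\le y$ while $x$ and $A$ increase, the gap $m-Y$ increases and $H^+\le H$. By induction the orbit never touches. This proves the claim.

Since $H\le Sf^2e^{Y-m}$, the claim yields
$$x^+-x\ge\vartheta y,\qquad Y\ge m-\ln S,\qquad SG\ge2 .$$
The last inequality gives $m^+-m\ge2\gamma^2$. Also $\ln S\le m_T+O(1)$ while $m\lesssim\lambda$. So within $O(\gamma^{-2})$ steps after $T$ there is a time with $m-\ln S\ge1$ and $m\lesssim\lambda$. At that time
$$D:=x-(\ln S)/A\ge x/m\gtrsim x_T/\lambda .$$
The quantity $(\ln S)/A$ decreases and $y\ge D$, so $D^+\ge(1+\vartheta)D$. Hence $x_N\gtrsim\lambda^{1/4}B$, and (16) gives $a_N\ge B$.

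**Step 5: explosion.** Consider a network of width one with arbitrary scalar layers $a_2,\dots,a_L$, and now write $A=\prod_ka_k$. Recursion (2) is the case of equal $a_k$. Let $a_{\min}$ and $a_{\max}$ be the extreme values of $|a_k|$, and define the open set $\mathcal O$ by
$$2|x|<y<0.15\,\eta f^2|A|,\qquad|A|y>10,\qquad\eta y\,a_{\min}^{L-2}/a_{\max}>20 .$$
By (18), the iterate at time $N+1$ lies in $\mathcal O$, since there the last quantity is $\gtrsim(\eta B^{L-2})^2=\lambda^2$.

In $\mathcal O$, one data point has $\langle w,z\rangle\le-|A|y/2$, and the other has $\langle w,z\rangle\ge|A|y/2$. Hence $\mathcal R\ge|A|y/4$, and the two weights $q_i$ differ by at least $0.98$. Since $s\sigma(-s)\le0.28$ for all real $s$, we also have $p\le-|A|y/5$. It follows that
$$y^+\in[0.34,0.5]\,\eta f^2|A|,\qquad|x^+|\le0.08\,\eta f^2|A|,\qquad-\eta p/a_k^2>4\ \text{ for all }k.$$
The last inequality gives $|a_k^+|\ge3|a_k|$ and $|a_k^+|\in[\frac34,1]\cdot\eta|p|/|a_k|$. Thus $a_{\max}/a_{\min}$ grows by a factor of at most $4/3$, while $y$ at least doubles and $|A|$ grows by a factor of at least $9$.

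So $\mathcal O$ is forward invariant, and $\mathcal R\to\infty$ from each of its points. Since $\mathcal O$ is open, all nearby initializations of the width-one network also enter it. ∎
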